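# A Sharp Threshold for Safe Gaussian Estimation with Scattered Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate computed from an incomplete table is *safe* if its log-likelihood is at least that of the complete-case estimate, however the hidden cells are filled in. For the Gaussian model, safe improvements are known for monotone patterns. We ask which share of the oracle's improvement can be obtained safely when the hidden cells are scattered over all variables.

We consider Gaussian records of dimension $d\to\infty$, of which $N\gg d$ are complete and $M\gg d$ are incomplete. The pattern is independent of the values, each record has $o(d)$ hidden cells, and $\log M=o(d)$. Put $\tau^2=d^3(1/N+1/M)/\bar k^2$, where $\bar k$ is the average number of hidden cells in an incomplete record. If $\tau>2$, then for every covariance matrix the contrastive pessimistic estimate is asymptotically guaranteed at least the share $(\beta^2-1)^2/(\beta^2(\beta^2+1))$, where $\beta^3+\beta=\tau$.

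Suppose further that the normalized precision matrix is well conditioned, and that the variables are hidden comparably often and rarely together. We then determine the exact asymptotic share and a sharp threshold $\tau_c\le2$. Below it, with high probability, the table can be filled in so that its mean and covariance are exactly those of the complete cases, and no other estimate is safe. For independent variables with cells hidden independently with probability $\ell/d$, $\ell$ fixed, safe improvement ends at asymptotically $(e^\ell-1)d^3/(4\ell^2)$ records. We also disprove a conjecture of Bertazzi on monotone samples.

**Keywords:** missing data, contrast, pessimism, complete-case analysis, phase transition.

## 1. Outline of the Paper

The simplest way to analyze a table with missing values is to discard the incomplete records. A method that uses them risks doing worse. The maximum contrastive pessimistic likelihood (MCPL) principle of Loog [15] removes this risk by maximizing the improvement in likelihood under the least favorable values of what is hidden. Bertazzi [2] applied it to the estimation of a Gaussian density. He proved strict improvement for monotone patterns and left general patterns open.

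His improvements come from variables that are observed in every record. A table with scattered holes has no such variable, which suggests the following questions:

> *When a few cells are missing here and there, which share of the improvement that an oracle draws from the full table can be obtained safely? Does this share grow or shrink as more records are collected?*

In the high-dimensional Gaussian setting that we study, the share shrinks, and it vanishes at a sharply defined sample size.

Section 2 recalls the method and earlier work, and disproves Conjecture 6.6 of [2]. In Section 3 we prove a lower bound on the share, Theorem 3.3, for every covariance matrix and every pattern that satisfies Assumption 3.1. Section 4 treats scattered patterns with a well conditioned normalized precision matrix. Theorem 4.5 gives the threshold, the exact asymptotic share and the error on unseen data. Corollary 4.7 makes the answer explicit for independent variables and independently hidden cells. Section 5 discusses the results, and Appendix A contains the concentration bounds.

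## 2. Preliminaries on Safe Estimation with Missing Data

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $\|\cdot\|$ for the operator norm.

### 2.1. The Contrastive Pessimistic Estimate

There are $n=N+M$ records $x_i\in\mathbb R^d$. The hidden cells of record $i$ form a set $S_i\subseteq\{1,\dots,d\}$, which is empty exactly when $i\le N$. Put $\phi_i=(1,x_i^T)^T$, with coordinates numbered $0,\dots,d$. We identify a Gaussian density with its moment matrix
$$\Gamma=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}.$$
The complete-case estimate, assumed positive definite, and the oracle estimate are
$$\Gamma_C=\frac1N\sum_{i\le N}\phi_i\phi_i^T,\qquad \Gamma_O=\frac1n\sum_{i\le n}\phi_i\phi_i^T.$$

A *completion* $\tilde X$ is a table that agrees with the observed cells, and $\Gamma(\tilde X)$ is its empirical moment matrix. For positive definite matrices let
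$$D(\Gamma,\Gamma')=\tfrac12\left[\operatorname{tr}(\Gamma'^{-1}\Gamma)-\log\det(\Gamma'^{-1}\Gamma)-d-1\right]\ge0.$$
For moment matrices this is the Kullback–Leibler divergence between the two Gaussians. The log-likelihood satisfies
$$L(\Gamma|\tilde X)-L(\Gamma_C|\tilde X)=n\left[D(\Gamma(\tilde X),\Gamma_C)-D(\Gamma(\tilde X),\Gamma)\right].\tag{2.1}$$

**Definition 2.1.** *Let $CPL(\Gamma)$ be the infimum of (2.1) over all completions. An estimate is safe if $CPL(\Gamma)\ge0$. The MCPL estimate $\widehat\Gamma$ maximizes $CPL$.*

In [2] the adversary chooses distributions for the hidden cells, which gives the same infimum.

### 2.2. Preexisting Results

The use of MCPL for missing data goes back to [14] and [2]. For one missing block, Theorems 6.2 and 6.3 of [2] identify $\widehat\Gamma$ with Anderson's maximum likelihood estimate [1] and show strict improvement. Corollary 6.5 extends the improvement to monotone samples. In the other direction, Krijthe and Loog [13] rule out safe improvement for decreasing margin-based losses. They find labels that reproduce the supervised solution, and our impossibility result follows the same principle.

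Maximin and minimax regret likelihoods for coarse data are studied in [8, 9], without the contrast with the complete cases. Semidefinite compatibility of partial covariance matrices is used for testing in [3], and estimation rates with missing values are given in [16, 19]. To our knowledge, neither a sample size threshold for safety nor the attainable share has been determined before.

### 2.3. The Constraint Set

Let $\mathscr C$ be the closed convex hull of the matrices $\Gamma(\tilde X)$. The next result is a Gaussian instance of the theory of information projections [6, 18]. Least squares analogues appear in [12] and [2].

**Proposition 2.2.** *The MCPL estimate exists and is unique. It is the minimizer of $D(\cdot,\Gamma_C)$ on $\mathscr C$, and $CPL(\widehat\Gamma)=nD(\widehat\Gamma,\Gamma_C)$.*

*Proof.* Every element of $\mathscr C$ dominates $(N/n)\Gamma_C$. The function $D(\cdot,\Gamma_C)$ is strictly convex with compact sublevel sets, so it has a unique minimizer $\Gamma^*$ on $\mathscr C$. Since (2.1) is affine in $\Gamma(\tilde X)$, its infimum may be taken over $\mathscr C$. Hence
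$$CPL(\Gamma)\le n[D(\Gamma^*,\Gamma_C)-D(\Gamma^*,\Gamma)].$$
The optimality condition is $\langle\Gamma_C^{-1}-\Gamma^{*-1},\Gamma'-\Gamma^*\rangle\ge0$ for $\Gamma'\in\mathscr C$. It is equivalent to $D(\Gamma',\Gamma_C)-D(\Gamma',\Gamma^*)\ge D(\Gamma^*,\Gamma_C)$. Thus $\Gamma^*$, and only $\Gamma^*$, attains the value $nD(\Gamma^*,\Gamma_C)$. □

On the true table the oracle gains $nD(\Gamma_O,\Gamma_C)$. We define the *guaranteed share* and the *realized share* as
$$\gamma=\frac{D(\widehat\Gamma,\Gamma_C)}{D(\Gamma_O,\Gamma_C)},\qquad \rho=1-\frac{D(\Gamma_O,\widehat\Gamma)}{D(\Gamma_O,\Gamma_C)}.$$
The first is the largest share that any estimate can secure on all completions. The second is the share that $\widehat\Gamma$ obtains on the true one. Thus $0\le\gamma\le\rho\le1$.

### 2.4. A First Example with Two Nested Blocks

In this subsection a record has three blocks $(x,y,z)$. There are $N$ complete records, $M_1$ records with $z$ hidden, and $M_2$ records with $(y,z)$ hidden. The one-block estimate $\Gamma_{1B}$ takes the law of $x$ from all records and the conditional law of $(y,z)$ from the complete ones. Conjecture 6.6 of [2] states that $\widehat\Gamma$ has strictly larger likelihood than $\Gamma_{1B}$ on the true table.

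**Proposition 2.3.** *Let the records be independent draws from a fixed nondegenerate Gaussian, and let $N,M_1,M_2\to\infty$ with $M_1/M_2$ bounded. Then $\widehat\Gamma=\Gamma_{1B}$ with probability tending to one. In particular, the conjecture is false.*

*Proof.* All elements of $\mathscr C$ have the same $x$-marginal. By the chain rule for $D$, it suffices to show that $\Gamma_{1B}\in\mathscr C$.

Let $e_i$ be the residuals of $y_i$ under the complete-case regression on $\psi_i=(1,x_i^T)^T$, whose residual covariance is $\Sigma^C_{y|x}$. Over the $M_1$ records put $B=\sum e_i\psi_i^T$ and $E=\sum e_ie_i^T$. Over the $M_2$ records put $G=\sum\psi_i\psi_i^T$. By the law of large numbers,
$$V=M_2^{-1}\left[(M_1+M_2)\Sigma^C_{y|x}-E-BG^{-1}B^T\right]$$
converges in probability to $\Sigma_{y|x}\succ0$.

When $V\succeq0$, give each hidden $y_i$ a random residual with mean $-BG^{-1}\psi_i$ and covariance $V$. Draw every hidden $z_i$ from the complete-case conditional law given $(x_i,y_i)$. In expectation the whole table then satisfies $\sum e_i\psi_i^T=0$ and $\sum e_ie_i^T=n\Sigma^C_{y|x}$, and likewise for the regression of $z$ on $(x,y)$. Its expected moment matrix is therefore $\Gamma_{1B}$, which thus lies in $\mathscr C$. □

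Enough hidden values of a variable can therefore cancel the information in its observed values. We now determine how many are enough.

## 3. A Guarantee for Every Covariance Matrix

We first rescale the problem, and then bound what the adversary can achieve against a given correction of $\Gamma_C$.

### 3.1. The Asymptotic Setting

**Assumption 3.1.** *The records are independent draws from $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and the sets $S_i$ are deterministic. As $d\to\infty$,*
$$\min(N,M)/d\to\infty,\qquad \max_i|S_i|+\log M=o(d).$$

Random patterns that are independent of the values are covered by conditioning. Let $h=\sum_i|S_i|$, $\bar k=h/M$ and $m=h/d$, and define
$$\tau^2=\frac{d^3}{\bar k^2}\left(\frac1N+\frac1M\right)=\frac{dMn}{Nm^2}.\tag{3.1}$$

The divergence is affine invariant, so we whiten the records and assume $x_i\sim\mathcal N(0,I)$. Cell $j$ then corresponds to the unit vector $v_j$ in the direction of the $j$-th column of $\Sigma^{-1/2}$. The Gram matrix $R$ of these vectors is $\Sigma^{-1}$ rescaled to unit diagonal. A completion replaces $x_i$ by $x_i+u_i$ with
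$$u_i\in H_i=\operatorname{span}\{v_j:j\in S_i\}.$$
Vectors and matrices of size $d$ are padded with zeros in coordinate $0$ when needed.

Put $\sigma^2=Mn/N$. Let $\omega_i=1/\sigma$ for $i>N$ and $\omega_i=-M/(N\sigma)$ for $i\le N$. Then $\sum\omega_i=0$, $\sum\omega_i^2=1$ and $\omega_i^2\le1/\min(N,M)$. Moreover,
$$Z:=\frac nm(\Gamma_O-\Gamma_C)=\tau\begin{pmatrix}0&w^T\\ w&W\end{pmatrix},\qquad W=\frac1{\sqrt d}\sum_i\omega_i(x_ix_i^T-I),$$
where $w\sim\mathcal N(0,I/d)$. For deterministic symmetric $A,B$,
$$\mathbb E\langle A,W\rangle\langle B,W\rangle=\tfrac2d\langle A,B\rangle.\tag{3.2}$$

By Taylor expansion,
$$D(\Gamma,\Gamma')=\left(\tfrac14+o(1)\right)|\Gamma-\Gamma'|^2\quad\text{if }\|\Gamma-I\|+\|\Gamma'-I\|=o(1).\tag{3.3}$$
Lemma A.1 gives $|W|^2=d+o_P(d)$, and hence
$$D(\Gamma_O,\Gamma_C)=\left(\tfrac14+o_P(1)\right)(m/n)^2\tau^2d.\tag{3.4}$$

### 3.2. The Power of the Adversary

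Let $\mathscr Y=(n/m)(\mathscr C-\Gamma_C)$ and $\widehat Y=(n/m)(\widehat\Gamma-\Gamma_C)$. A completion corresponds to the point
$$Z+\frac1m\sum_i(u_i\phi_i^T+\phi_iu_i^T+u_iu_i^T).$$
For every symmetric $d\times d$ matrix $A$ and every $Y\in\mathscr Y$, we therefore have
$$\langle A,Y\rangle\ge\tau\langle A,W\rangle-\operatorname{pen}(A),\qquad \operatorname{pen}(A)=\frac1m\sum_{i>N}\sup_{u\in H_i}\left(-2u^TAx_i-u^TAu\right).\tag{3.5}$$

Write $\mathcal L_TX=TX+XT$, and let $V_i$ be the matrix with columns $v_j$, $j\in S_i$.

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $T\succeq0$, $\Delta\succ0$ and $s\ge0$ be deterministic, with $s$, $\|\Delta\|$ and $\|\Delta^{-1}\|$ bounded. Put $A=\Delta+s(1+\mathcal L_T)^{-1}W$ and $\Pi_i=V_i(V_i^T\Delta V_i)^{-1}V_i^T$. Then*
$$\operatorname{pen}(A)\le\frac1m\sum_{i>N}\operatorname{tr}(\Pi_i\,\mathbb EA^2)+o_P(d).$$

*Proof.* We have
$$\Lambda:=A-\Delta=s\int_0^\infty e^{-t}e^{-tT}We^{-tT}\,dt,$$
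so $\|\Lambda\|\le s\|W\|$. Apply Lemma A.1(ii) under the integral to the subspaces $e^{-tT}H_i$. It shows that $u^T\Lambda u=o_P(1)$, uniformly over unit vectors in $\bigcup_iH_i$. Maximizing the quadratics in (3.5) then gives
$$\operatorname{pen}(A)\le(1+o_P(1))\frac{f^2}m,\qquad f^2=\sum_{i>N}|\Pi_i^{1/2}Ax_i|^2.$$
Note that $\Pi_i\preceq CP_i$, where $P_i$ is the orthogonal projection on $H_i$.

Let $\Lambda_i$ be the contribution of record $i$ to $\Lambda$. The matrix $A-\Lambda_i$ is independent of $x_i$, and $\mathbb E(A-\Lambda_i)^2\preceq\mathbb EA^2$. Hence
$$\mathbb E|\Pi_i^{1/2}(A-\Lambda_i)x_i|^2\le\operatorname{tr}(\Pi_i\mathbb EA^2)=O(|S_i|).$$
The remainder is
$$P_i\Lambda_ix_i=\frac{s\omega_i}{\sqrt d}\int_0^\infty e^{-t}\left[(x_i^Te^{-tT}x_i)P_ie^{-tT}x_i-P_ie^{-2tT}x_i\right]dt.$$
Its second moment is at most $C\omega_i^2d|S_i|=o(|S_i|)$. Thus $\mathbb Ef^2\le\sum_i\operatorname{tr}(\Pi_i\mathbb EA^2)+o(h)$.

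Finally, the derivative of $W$ along a unit perturbation of the whole table has Frobenius norm at most $2d^{-1/2}\|\sum\omega_i^2x_ix_i^T\|^{1/2}$. Therefore
$$|\nabla f|^2\le C\left(\|A\|^2+\frac1d\Big\|\sum_i\omega_i^2x_ix_i^T\Big\|\,\Big\|\sum_{i>N}x_ix_i^T\Big\|\right).$$
The Poincaré inequality and Lemma A.1(i) give $\operatorname{Var}f\le C(1+M/d)=o(h)$. Since $h/m=d$, the result follows. □

### 3.3. The Guaranteed Share

Let $g(\tau)=0$ for $\tau\le2$. For $\tau>2$ put
$$g(\tau)=\frac{(\beta^2-1)^2}{\beta^2(\beta^2+1)},\qquad\text{where }\beta>1\text{ solves }\beta^3+\beta=\tau.\tag{3.6}$$

**Theorem 3.3.** *Under Assumption 3.1, $\gamma\ge g(\tau)-o_P(1)$. In particular, if $\tau\to\infty$, then $\gamma\to1$ in probability.*

*Proof.* By passing to subsequences we may assume that $\tau\to\tau_0$. Since $g$ is continuous and $\gamma\ge0$, only $\tau_0\in(2,\infty]$ needs a proof.

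Fix $a,b>0$ and put $A=\tau(aI+bW)$. As $\tau m/n\le\sqrt{d/N}\to0$, the matrix $\Gamma^{-1}=\Gamma_C^{-1}-(m/n)A$ is positive definite with probability tending to one. Subtracting $D(\widehat\Gamma,\Gamma)\ge0$ gives
$$\begin{aligned}D(\widehat\Gamma,\Gamma_C)&\ge\tfrac12\left[\tfrac mn\langle A,\widehat\Gamma\rangle+\log\det\left(I-\tfrac mn\Gamma_CA\right)\right]\\&=\frac{m^2}{4n^2}\left[2\langle A,\widehat Y\rangle-(1+o_P(1))|A|^2\right].\end{aligned}$$
We have $\mathbb EW^2=(1+1/d)I$ and $\operatorname{tr}W=O_P(1)$. Lemma 3.2 with $T=0$ yields $\operatorname{pen}(aI+bW)\le d(a+b^2/a)+o_P(d)$. The penalty is positively homogeneous, so (3.4) and (3.5) imply
$$\gamma\ge2b-\frac2\tau\left(a+\frac{b^2}a\right)-a^2-b^2-o_P(1).$$
For finite $\tau_0=\beta^3+\beta$, the choice $a=(\beta^2-1)/\tau_0$ and $b=\beta a$ gives $g(\tau_0)$. For $\tau_0=\infty$, take $b=1$ and $a$ arbitrarily small. □

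## 4. The Threshold for Scattered Patterns

We now construct an asymptotically optimal adversary. Let $m_j$ count the records in which variable $j$ is hidden, and $m_{jl}$ those in which both $j$ and $l$ are hidden. Put $\lambda_j=m_j/m$, so that $\sum_j\lambda_j=d$.

**Assumption 4.1.** *The eigenvalues of $R$ and the numbers $\lambda_j$ lie in $[1/C_0,C_0]$ for a fixed $C_0$. Moreover, $\max_{j\ne l}m_{jl}=o(m/\sqrt d)$.*

From now on, $C$ denotes constants that depend only on $C_0$ and on upper bounds for $\tau$ and for the parameter $s$ below.

Since $h\bar k\le\sum_i|S_i|^2=h+\sum_{j\ne l}m_{jl}$, we have $\bar k=o(\sqrt d)$. Also $m/n\le\bar k/d$ and $m\ge d^2/(\bar k\tau^2)$. For bounded $\tau$ this gives
$$m/n=o(d^{-1/2}),\qquad m/d^{3/2}\to\infty.\tag{4.1}$$

### 4.1. A Deterministic Variational Problem

Call $\Delta\succeq0$ *admissible* if $\alpha_j=v_j^T\Delta v_j>0$ for every $j$. Define
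$$T=\sum_j\frac{\lambda_j}{\alpha_j}v_jv_j^T,\qquad c(\Delta)=\operatorname{tr}(\Delta T\Delta)=\sum_j\lambda_j\frac{|\Delta v_j|^2}{\alpha_j}.$$
Let $r_1\le\dots\le r_d$ be the eigenvalues of $T$, with orthonormal eigenvectors $e_1,\dots,e_d$. For $\kappa\in\{0,1\}$ put
$$F_\kappa(\Delta;s)=\frac{s^2}d\sum_{k,l}\frac1{\kappa+r_k+r_l}-2c(\Delta)-\kappa\operatorname{tr}\Delta^2.$$
The threshold and the gain function are
$$\tau_c=\sup\{s\ge0:F_0(\Delta;s)\le0\text{ for all }\Delta\},\qquad \Psi(s)=\frac1d\sup_\Delta F_1(\Delta;s),\tag{4.2}$$
where $\Delta$ ranges over admissible matrices. Both depend only on $R$ and the $\lambda_j$. The function $\Psi$ is convex and nondecreasing, with $0\le\Psi(s)\le s^2$. We write $\Psi'$ for its right derivative.

Let $v_j^*$ be the basis dual to $v_j$. Then $|v_j^*|\le C$ and $T^{-1}=\sum_j(\alpha_j/\lambda_j)v_j^*v_j^{*T}$. Since $|\Delta v_j|\ge\alpha_j$,
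$$|T^{-1}v_j|\le C\alpha_j,\qquad \operatorname{tr}T^{-1}\le C\sum_j\alpha_j\le Cc(\Delta).\tag{4.3}$$

**Lemma 4.2.** *Under Assumption 4.1:*

*i. $F_\kappa$ is concave in $\Delta$.*

*ii. $1/C\le\tau_c\le2$, and $\tau_c<2$ unless $R=I$ and all $\lambda_j=1$.*

*iii. For fixed $\eta>0$, $\Psi(\tau_c+\eta)$ is bounded away from zero, uniformly in $d$.*

*Proof.* (i) The map $(y,\alpha)\mapsto|y|^2/\alpha$ is jointly convex, so $c$ is convex. The double sum equals $\operatorname{tr}K^{-1}$ with $K=\kappa I+T\otimes I+I\otimes T$. Each form $z^TK^{-1}z=\sup_y(2z^Ty-y^TKy)$ is a partial supremum of a function that is jointly concave in $(y,\alpha_1,\dots,\alpha_d)$. It is therefore concave in $\Delta$.

(ii) Put $J(\Delta)=d^{-1}\sum_{k,l}(r_k+r_l)^{-1}$. By (4.3), $J\le\operatorname{tr}T^{-1}\le Cc$, which gives the lower bound. At $\Delta=I$ we have $c=d$, and the $r_k$ have mean one. Jensen's inequality gives $J\ge d/2$, strictly unless $\sum_j\lambda_jv_jv_j^T=I$. This equality forces the vectors $\sqrt{\lambda_j}\,v_j$ to be orthonormal.

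(iii) We may assume $\eta\le1$. Choose $\Delta$ with $F_0(\Delta;\tau_c+\eta/2)>0$. Since $J$ and $c$ are homogeneous of degree one, we may normalize $c(\Delta)=d$. Let $\Delta'$ be $\Delta$ with its eigenvalues capped at a level $K>1$.

Write $\mathbb E_j$ for the average over the spectral measure of $\Delta$ at $v_j$, with variable $\delta$, and let $\delta'=\min(\delta,K)$. As $\delta'/\delta$ is nonincreasing, Chebyshev's association inequality gives
$$\frac{\mathbb E_j\delta'^2}{\mathbb E_j\delta'}\le\frac{\mathbb E_j\delta\delta'}{\mathbb E_j\delta'}\le\frac{\mathbb E_j\delta^2}{\mathbb E_j\delta}=:c_j.$$
Hence $c(\Delta')\le d$.

Next, $\alpha_j'\ge\alpha_j-\mathbb E_j\delta^2/K=\alpha_j(1-c_j/K)$. The number $q$ of indices with $c_j>\sqrt K$ is at most $Cd/\sqrt K$. Dropping these terms from the formula for $T^{-1}$ and using interlacing, we get $1/r_k'\ge(1-K^{-1/2})/r_{k+q}$ for $k\le d-q$. Therefore
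$$J(\Delta')\ge(1-K^{-1/2})\left(J(\Delta)-\frac{2q}d\operatorname{tr}T^{-1}\right)\ge J(\Delta)-\frac{Cd}{\sqrt K}.$$
For a large constant $K$ this gives $F_0(\Delta';\tau_c+\eta)\ge ad$, where $a>0$ depends only on $\eta$.

Finally, $r_k'\ge1/(CK)$, so for $t>0$,
$$F_1(t\Delta';\tau_c+\eta)\ge tad-Ct^2K^2d.$$
A small constant $t$ proves the claim. □

To avoid degenerate maximizers we add a logarithmic barrier, as in interior point methods [5].

**Lemma 4.3.** *Let Assumption 4.1 hold, let $0<\varepsilon\le1$, and let $s$ be bounded. Suppose that $\kappa=1$, or that $\kappa=0$ and $s<\tau_c$. There is a $\Delta\succ0$ such that*
$$(\kappa+\mathcal L_T)\Delta=\sum_j\lambda_jt_jv_jv_j^T,\tag{4.4}$$
*where*
$$t_j=\frac{|\Delta v_j|^2}{\alpha_j^2}+q_j+\frac\varepsilon{\alpha_j},\qquad q_j=\frac{s^2}{d\alpha_j^2}\sum_{k,l}\frac{(v_j^Te_l)^2}{(\kappa+r_k+r_l)^2},$$
*and $1\le t_j\le C$. If $\kappa=1$, then also $(\varepsilon/C)I\preceq\Delta\preceq CI$ and $F_1(\Delta;s)\ge d(\Psi(s)-2\varepsilon)$.*

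*Proof.* Maximize $F_\kappa(\Delta;s)+2\varepsilon\sum_j\lambda_j\log\alpha_j$ over admissible $\Delta$. The superlevel sets are compact, because
$$F_1\le s^2d-\operatorname{tr}\Delta^2,\qquad F_0\le-2(1-s^2/\tau_c^2)c(\Delta),\qquad c(\Delta)\ge\operatorname{tr}\Delta/C.$$
Half the gradient of the objective is $\sum_j\lambda_jt_jv_jv_j^T-(\kappa+\mathcal L_T)\Delta$. At a maximizer it is negative semidefinite, since any positive semidefinite matrix may be added to $\Delta$. Its quadratic form would be positive on a nonzero null vector of $\Delta$. Hence $\Delta\succ0$ and the gradient vanishes, which is (4.4).

Clearly $t_j\ge1$, and $q_j\le C$ by (4.3). For $\kappa=1$, evaluate (4.4) at a unit eigenvector $y$ for the eigenvalue $\delta=\|\Delta\|$. Since $|\Delta v_j|^2\le\delta\alpha_j$,
$$\delta=\sum_j\lambda_j(v_j^Ty)^2\left(t_j-\frac{2\delta}{\alpha_j}\right)\le\sum_j\lambda_j(v_j^Ty)^2\left(q_j+\frac{\varepsilon-\delta}{\alpha_j}\right).$$
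Thus $\delta\le C$. For either $\kappa$, evaluating (4.4) at $v_j^*$ gives
$$\lambda_jt_j=\kappa\,v_j^{*T}\Delta v_j^*+2\lambda_j\frac{v_j^T\Delta v_j^*}{\alpha_j}\le C+C\sqrt{t_j},$$
so $t_j\le C$.

It follows that $\alpha_j\ge\varepsilon/C$ and $\|T\|\le C/\varepsilon$. For $\kappa=1$, evaluating (4.4) at an eigenvector for the smallest eigenvalue gives $\delta_{\min}(1+2\|T\|)\ge1/C$, which is the lower bound on $\Delta$. Finally, concavity and stationarity give, for every admissible $\Delta'$,
$$F_1(\Delta';s)\le F_1(\Delta;s)-2\varepsilon\sum_j\lambda_j\frac{\alpha_j'-\alpha_j}{\alpha_j}\le F_1(\Delta;s)+2\varepsilon d.\qquad\square$$

### 4.2. Filling in the Table

The next lemma describes a set of moment matrices that the adversary can reach exactly.

**Lemma 4.4.** *Let Assumptions 3.1 and 4.1 hold with $\tau$ bounded, and fix $K,\zeta>0$. With probability tending to one, the following is true. Whenever $b_j\in\mathbb R^{d+1}$ and $|b_j|^2+\zeta\le t_j\le K$ for all $j$, some completion satisfies*
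$$\frac nm(\Gamma(\tilde X)-\Gamma_O)=\mathcal P(b,t):=\sum_j\lambda_j\left(v_jb_j^T+b_jv_j^T+t_jv_jv_j^T\right).$$

*Proof.* Put
$$G_j=\frac1{m_j}\sum_{i:\,j\in S_i}\phi_i\phi_i^T,\qquad G_{jl}=\frac1m\sum_{i:\,j,l\in S_i}\phi_i\phi_i^T\quad(j\ne l).$$
By (A.1) with $t=d$, a union bound and (4.1), with probability tending to one,
$$\max_j\|G_j-I\|=o(1),\qquad \max_{j\ne l}\|G_{jl}\|\le C\max_{j\ne l}\frac{m_{jl}+d}m=o(d^{-1/2}).$$

For vectors $a_j\in\mathbb R^{d+1}$, take $u_i=\sum_{j\in S_i}(a_j^T\phi_i)v_j$. The rescaled moment matrix changes by $\mathcal P(B(a),t(a))$, where
$$B_j(a)=G_ja_j+\frac1{2\lambda_j}\sum_{l\ne j}(a_j^TG_{jl}a_l)v_l,\qquad t_j(a)=a_j^TG_ja_j.$$
On the set $\{a:\max_j|a_j-b_j|\le1\}$ we have $\max_j|B_j(a)-a_j|=o(1)$ uniformly. The continuous map $a\mapsto b+a-B(a)$ sends this set into itself. By Brouwer's theorem there is an $a$ with $B(a)=b$. For this $a$ and large $d$, $t_j(a)=|b_j|^2+o(1)\le t_j$.

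It remains to raise $t_j(a)$ to $t_j$, which we do for $j=1,\dots,d$ in turn. Let $\tilde\phi_i$ be the current records. Since $m_j>d+1$, there are numbers $\xi_i$, indexed by the records with $j\in S_i$, such that
$$\sum\xi_i\tilde\phi_i=0,\qquad \sum\xi_i^2=m_j(t_j-t_j(a)).$$
Adding $\xi_iv_j$ to record $i$ adds exactly $(\sum\xi_i^2)v_jv_j^T$ to $\sum\tilde\phi_i\tilde\phi_i^T$. □

### 4.3. The Threshold and the Exact Shares

**Theorem 4.5.** *Let Assumptions 3.1 and 4.1 hold, and fix $\eta>0$.*

*i. If $\tau\le\tau_c-\eta$, then with probability tending to one some completion satisfies $\Gamma(\tilde X)=\Gamma_C$. On this event $\widehat\Gamma=\Gamma_C$, and no other estimate is safe.*

*ii. If $\tau_c+\eta\le\tau\le1/\eta$, then $\Psi(\tau)$ is bounded away from zero, and*
$$\gamma=\frac{\Psi(\tau)}{\tau^2}+o_P(1),\qquad \rho=\frac{\tau\Psi'(\tau)-\Psi(\tau)}{\tau^2}+o_P(1).$$

*iii. In case (ii), with $\Gamma_0$ the true moment matrix,*
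$$D(\Gamma_0,\widehat\Gamma)=\frac{d^2}4\left(\frac\rho n+\frac{1-\rho}N\right)+o_P\!\left(\frac{d^2}N\right).$$

*Proof.* **Step 1: a strategy for the adversary.** Take $\Delta$ and $t_j$ from Lemma 4.3. Put $\Lambda=s(\kappa+\mathcal L_T)^{-1}W$ and $A=\Delta+\Lambda$. Let $b_j$ have coordinate $0$ equal to $-s\,w^Tv_j^*/\lambda_j$, and remaining coordinates $-Av_j/\alpha_j$. Then
$$\frac s\tau Z+\mathcal P(b,t)=\kappa A.\tag{4.5}$$
Indeed, row $0$ vanishes because $\sum_j(w^Tv_j^*)v_j=w$. By (4.4), the remaining block is $sW-\mathcal L_TA+(\kappa+\mathcal L_T)\Delta=\kappa A$.

We claim that, uniformly in $j$,
$$|b_j|^2=t_j-\varepsilon/\alpha_j+o_P(1).\tag{4.6}$$
In the eigenbasis of $T$,
$$(\Lambda v_j)_k=s\sum_l\frac{W_{kl}\,(v_j^Te_l)}{\kappa+r_k+r_l}.$$
By Cauchy–Schwarz and (4.3), the linear map $W\mapsto\Lambda v_j/\alpha_j$ has norm at most $s|T^{-1}v_j|/\alpha_j\le C$. By (3.2),
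$$\mathbb E|\Lambda v_j|^2/\alpha_j^2=q_j+O(1/d).$$
Lemma A.1(iii) bounds the fourth central moment of $|\Lambda v_j|^2/\alpha_j^2$ by $C/d^2$. The cross term $\langle\Delta v_j,\Lambda v_j\rangle/\alpha_j^2$ and coordinate $0$ of $b_j$ are centered Gaussian polynomials of degree at most two with variance $O(1/d)$. Their fourth moments are thus also $O(1/d^2)$. Markov's inequality and a union bound prove (4.6).

**Step 2: proof of (i).** Take $\kappa=0$, $\varepsilon=1$ and $s=\tau_c-\eta/2$. Then $\theta=\tau/s\le1-\eta/4$. Put
$$(b_j',t_j')=\theta(b_j,t_j)+(1-\theta)(-v_j,2).$$
The pair $(-v_j,2)$ contributes zero to $\mathcal P$, so (4.5) gives $\mathcal P(b',t')=-Z$. By convexity and (4.6), $t_j'-|b_j'|^2\ge\eta/4-o_P(1)$ uniformly. Lemma 4.4 provides a completion with $\Gamma(\tilde X)=\Gamma_C$. By (2.1), every other estimate is strictly worse on it.

**Step 3: two bounds.** Now let $\kappa=1$, fix $\varepsilon$, and let $s$ be bounded. Define
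$$U=\frac{s^2}d\sum_{k,l}\frac1{(1+r_k+r_l)^2},\qquad Q=\sum_j\lambda_j\alpha_jq_j=\frac{s^2}d\sum_{k,l}\frac{r_l}{(1+r_k+r_l)^2}.$$
The first term of $F_1$ equals $U+2Q$. The inner product of (4.4) with $\Delta$ gives $Q=\operatorname{tr}\Delta^2+c(\Delta)-\varepsilon d$. Hence $F_1(\Delta;s)=U+\operatorname{tr}\Delta^2-2\varepsilon d$. From (3.2) and Lemma A.1(iii) we obtain
$$|A|^2=F_1(\Delta;s)+2\varepsilon d+o_P(d),\qquad s\langle A,W\rangle=U+2Q+o_P(d).\tag{4.7}$$

We next evaluate the bound of Lemma 3.2. Let $O_i$ be the off-diagonal part of $V_i^T\Delta V_i$. Deleting it changes $\operatorname{tr}(\Pi_i\mathbb EA^2)$ by at most $C_\varepsilon|O_i||S_i|^{1/2}$. Moreover,
$$\sum_i|O_i|^2=\sum_{j\ne l}m_{jl}(v_j^T\Delta v_l)^2\le Cd\max_{j\ne l}m_{jl}=o(h).$$
By Cauchy–Schwarz the total change is $o(h)$. Therefore
$$\operatorname{pen}(A)\le\operatorname{tr}(T\,\mathbb EA^2)+o_P(d)=c(\Delta)+Q+o_P(d).$$
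Together with (3.5) and (4.7), this gives
$$2\langle A,\widehat Y+(s-\tau)W\rangle-|A|^2\ge F_1(\Delta;s)-o_P(d).\tag{4.8}$$
The left side is at most $|\widehat Y+(s-\tau)W|^2$. As $\varepsilon$ is arbitrary,
$$|\widehat Y+(s-\tau)W|^2\ge d\Psi(s)-o_P(d).\tag{4.9}$$

For the opposite bound take $s=\tau$. Since $\alpha_j\le C$, equations (4.5), (4.6) and Lemma 4.4 show that $\Gamma_C+(m/n)A\in\mathscr C$ with probability tending to one. By (4.1), its divergence from $\Gamma_C$ is $O_P(dm^2/n^2)=o_P(1)$. Proposition 2.2 then gives $D(\widehat\Gamma,\Gamma_C)=o_P(1)$, and so $\|\widehat\Gamma-I\|=o_P(1)$. Applying (3.3) to both matrices yields
$$|\widehat Y|^2\le(1+o_P(1))|A|^2=F_1(\Delta;\tau)+2\varepsilon d+o_P(d).\tag{4.10}$$

**Step 4: proof of (ii).** Positivity follows from Lemma 4.2(iii). By (4.9) and (4.10), $|\widehat Y|^2=d\Psi(\tau)+o_P(d)$. With (3.3) and (3.4), this gives the formula for $\gamma$.

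Now expand (4.9) at $s=\tau\pm\delta$ and use $\Psi(\tau\pm\delta)\ge\Psi(\tau)\pm\delta\Psi'(\tau)$. For every small fixed $\delta>0$ we find
$$|2\langle\widehat Y,W\rangle-d\Psi'(\tau)|\le\delta d+o_P(d).$$
Since $|Z-\tau W|=O_P(1)$,
$$\rho=\frac{2\langle\widehat Y,Z\rangle-|\widehat Y|^2}{|Z|^2}+o_P(1)=\frac{\tau\Psi'(\tau)-\Psi(\tau)}{\tau^2}+o_P(1).$$

**Step 5: proof of (iii).** In whitened coordinates $\Gamma_0=I$, and
$$\widehat\Gamma-I=\frac mn(\widehat Y-Z)+(\Gamma_O-I).$$
Let $W'$ be defined like $W$, with all weights equal to $n^{-1/2}$. Then $|\sqrt{n/d}\,(\Gamma_O-I)-W'|=O_P(1)$. Up to $o_P(d^2/N)$, the two summands have squared norms $(1-\rho)d^2(1/N-1/n)$ and $d^2/n$. Since $m/n\le C\sqrt{d/N}$, it suffices by (3.3) to show that $\langle\widehat Y-Z,W'\rangle=o_P(d)$.

At $s=\tau$, subtracting (4.8) from (4.10) gives $|\widehat Y-A|^2\le2\varepsilon d+o_P(d)$. Also
$$\langle A-\tau W,W'\rangle=\langle\Delta,W'\rangle-\tau\langle BW,BW'\rangle,\qquad B=\left(1-(1+\mathcal L_T)^{-1}\right)^{1/2}.$$
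The first term is $O_P(1)$. Because $\sum\omega_i=0$, both matrices $(W\pm W')/\sqrt2$ have weights with unit sum of squares, and hence covariance (3.2). Polarization and Lemma A.1(iii) show that the second term is $o_P(d)$. Letting $\varepsilon\downarrow0$ finishes the proof. □

### 4.4. Explicit Examples

Symmetry reduces (4.2) to a problem in one variable.

**Proposition 4.6.** *Suppose that all $\lambda_j=1$, and that $R$ is invariant under a transitive group of permutations of the variables. If $z_1,\dots,z_d$ are the eigenvalues of $R$, then*
$$\frac1{\tau_c^2}=\frac1{2d^2}\sum_{k,l}\frac1{z_k+z_l}.$$
*If $R=I$, then $\tau_c=2$, and $\Psi(\tau)=(\beta^2-1)^2(\beta^2+1)$ for $\tau=\beta^3+\beta>2$.*

*Proof.* Each permutation in the group is induced by an orthogonal map that permutes the $v_j$. The functions $F_\kappa$ are invariant under conjugation by these maps. By concavity we may average $\Delta$ over the group, so that all $\alpha_j$ equal some $\alpha$.

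Then $r_k=z_k/\alpha$ and $c(\Delta)\ge d\alpha$, with equality at $\Delta=\alpha I$. This gives $\tau_c$. If $R=I$, then also $\operatorname{tr}\Delta^2\ge d\alpha^2$, so
$$\Psi(\tau)=\sup_{\alpha>0}\left(\frac{\tau^2\alpha}{\alpha+2}-2\alpha-\alpha^2\right).$$
The derivative vanishes when $\tau^2=(\alpha+1)(\alpha+2)^2$, that is, at $\alpha=\beta^2-1$. □

**Corollary 4.7.** *Let the records be independent draws from a Gaussian with diagonal covariance $\Sigma\succ0$. Hide each cell with probability $\ell/d$, independently of everything else, with $\ell>0$ fixed. Put*
$$n_*=\frac{e^\ell-1}{4\ell^2}\,d^3,$$
*and suppose that $n/n_*\to\nu\in(0,\infty)$ as $d\to\infty$.*

*i. If $\nu>1$, then with probability tending to one $\Gamma_C$ is the only safe estimate.*

*ii. If $\nu<1$ and $\beta^3+\beta=2/\sqrt\nu$, then in probability*
$$\gamma\to\frac{(\beta^2-1)^2}{\beta^2(\beta^2+1)},\qquad \rho\to1-\frac1{\beta^2}.$$

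*Proof.* By Chernoff bounds, the following hold on events of probability tending to one:
$$N/n\to e^{-\ell},\quad h/n\to\ell,\quad \max_j|\lambda_j-1|\to0,\quad \max_{j\ne l}m_{jl}=O(d),\quad \max_i|S_i|=O(\log d).$$
Conditionally on such patterns, both assumptions hold and $\tau^2\to4/\nu$.

The formula for $F_\kappa$ makes sense for arbitrary positive $\lambda_j$ and is decreasing in each of them. Replacing $(\lambda,\Delta,s)$ by $(a\lambda,a\Delta,as)$ multiplies it by $a^2$. Comparison with $\min_j\lambda_j$ and $\max_j\lambda_j$ shows that $\tau_c$ and $\Psi$ converge to the values in Proposition 4.6. By convexity, $\Psi'$ converges locally uniformly on $(2,\infty)$.

Now apply Theorem 4.5. In the limit $\Psi(\tau)/\tau=(\beta^2-1)^2/\beta$ and $d\tau/d\beta=3\beta^2+1$. Hence $(\Psi(\tau)/\tau)'=1-1/\beta^2$. □

**Observation 4.8.** Corollary 4.7 shows that the function $g$ in Theorem 3.3 cannot be improved. Under Assumption 3.1 and for a given $\tau$, independent variables with evenly scattered holes are asymptotically a least favorable case for safe estimation.

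## 5. Conclusions

### 5.1. On the Role of the Sample Size

For independent Gaussian variables and a hiding probability $\ell/d$, safety costs asymptotically nothing when $d\ll n\ll d^3$. At $n\sim n_*/25$ we have $\beta=2$. The MCPL estimate is then guaranteed $45\%$ of the oracle's gain and realizes $75\%$. Beyond $n_*$ it ignores the incomplete records.

The reason is that the discrepancy between complete and incomplete records grows like $\sqrt n$, whereas the number of cells under the adversary's control grows like $n$. This limitation concerns guarantees over all completions. It does not say that the incomplete records carry no information.

With independent variables, one hidden cell per incomplete record, equal $m_j$ and $N\gg M$, the threshold is $d^2/4$ hidden cells per variable. The same number is the threshold for random ellipsoid fitting [7, 11, 17]. We know of no reduction between the two problems, and our proofs do not use those results.

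### 5.2. On Unseen Data

Bertazzi [2] points out that a guarantee on the training table does not by itself imply one on new data. Theorem 4.5(iii) supplies this link asymptotically in our setting. The Kullback–Leibler error moves from the complete-case value $d^2/(4N)$ towards the oracle value $d^2/(4n)$ by exactly the realized share.

### 5.3. Future Research

Our asymptotic results require Gaussian records and a pattern independent of the values. They do not cover records with a constant fraction of hidden cells, or $N$ proportional to $d$. For small groups of variables that are usually hidden together, we have only the lower bound of Theorem 3.3. The width of the transition at $\tau_c$ also remains open.

## Appendix A. Concentration Bounds

We use three standard facts.

First, let $g_1,\dots,g_p\in\mathbb R^k$ be independent, with $\mathbb Eg_ig_i^T=I$ and bounded sub-Gaussian norm. With probability at least $1-2e^{-t}$,
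$$\Big\|\sum_i(g_ig_i^T-I)\Big\|\le C\left(\sqrt{p(k+t)}+k+t\right).\tag{A.1}$$
See [20, Theorem 5.39 and Remark 5.40]. This applies to both $x_i$ and $\phi_i$.

Second, a polynomial $f$ of degree $q$ in Gaussian variables satisfies $\mathbb Ef^4\le9^q(\mathbb Ef^2)^2$. This is hypercontractivity [10].

Third, a locally Lipschitz function of standard Gaussian variables satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ [4].

**Lemma A.1.** *Let Assumption 3.1 hold, and put $n_0=\min(N,M)$.*

*i. $\|\Gamma_C-I\|$ and $\|\Gamma_O-I\|$ are $o_P(1)$. The quantities $\|W\|$, $\|\sum\omega_i^2x_ix_i^T\|$ and $\|M^{-1}\sum_{i>N}x_ix_i^T\|$ have bounded moments of every fixed order.*

*ii. For any $M$ deterministic orthogonal projections $Q_i$ of rank at most $k=\max_i|S_i|$, we have $\mathbb E\max_i\|Q_iWQ_i\|=o(1)$, uniformly in their choice.*

*iii. Let $B$ be a deterministic linear map of bounded norm from the symmetric matrices, with the Frobenius norm, to a Euclidean space. With $e=\mathbb E|BW|^2$,*
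$$\mathbb E\left(|BW|^2-e\right)^4\le C\left(\frac ed+\frac{e^2}{n_0}\right)^2.$$
*This remains true for any weights with $\sum\omega_i^2=1$ and $\max_i\omega_i^2\le2/n_0$.*

*Proof.* For (i), apply (A.1) separately to the complete and the incomplete records.

In the same way, with probability at least $1-4e^{-t}$,
$$\|Q_iWQ_i\|\le Cd^{-1/2}\left(\sqrt{k+t}+\frac{k+t}{\sqrt{n_0}}\right).$$
Replace $t$ by $t+\log M$, take a union bound and integrate the tail. Since $k+\log M=o(d)$, this proves (ii).

For (iii), write $BW=\sum\omega_i\xi_i$ with $\xi_i$ independent, identically distributed and centered. Their covariance $V$ has trace $e$, and $\|V\|\le C/d$ by (3.2). Hypercontractivity, applied to each coordinate, gives $\mathbb E|\xi_i|^4\le81e^2$. The terms $|\xi_i|^2$ and $\langle\xi_i,\xi_l\rangle$, $i<l$, are pairwise uncorrelated. Hence
$$\operatorname{Var}|BW|^2\le81e^2\sum_i\omega_i^4+2\operatorname{tr}V^2\le C\left(\frac{e^2}{n_0}+\frac ed\right).$$
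Hypercontractivity in degree four completes the proof. □

## Bibliography

[1] T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association*, 52:200–203, 1957.

[2] A. Bertazzi. *Safe Semi-Supervised Learning*. MSc thesis, Delft University of Technology, 2018.

[3] A. Bordino and T. B. Berrett. Tests of missing completely at random based on sample covariance matrices. arXiv:2401.05256, 2024.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[7] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

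[8] R. Guillaume, I. Couso, and D. Dubois. Maximum likelihood with coarse data based on robust optimisation. *PMLR*, 62:169–180, 2017.

[9] R. Guillaume and D. Dubois. A min-max regret approach to maximum likelihood inference under incomplete data. *International Journal of Approximate Reasoning*, 2020.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

[12] J. H. Krijthe and M. Loog. Projected estimators for robust semi-supervised classification. *Machine Learning*, 106:993–1008, 2017.

[13] J. H. Krijthe and M. Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. In *NeurIPS*, 2018.

[14] J. H. Krijthe, M. Loog, and B. Markussen. Missing data and the maximum contrastive pessimistic likelihood. In *27th Nordic Conference in Mathematical Statistics: Abstracts*, page 47, 2018. As cited in [2].

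[15] M. Loog. Contrastive pessimistic likelihood estimation for semi-supervised classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 38:462–475, 2016.

[16] K. Lounici. High-dimensional covariance matrix estimation with missing observations. arXiv:1201.2577, 2012.

[17] T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

[18] F. Topsøe. Information theoretical optimization techniques. *Kybernetika*, 15:8–27, 1979.

[19] K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
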